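# Optimal Robustness from Sharpness for Out-of-Distribution Generalization at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou et al. (2024) bounded the robustness constant of a random ReLU network with one hidden layer by its sharpness, and deduced an out-of-distribution (OOD) guarantee. We find the optimal constant in this relation, at every depth. For inputs of squared norm $R$ in dimension $d$ and hidden widths $m_1,\dots,m_N$, the coefficient of the sharpness is $\Gamma/R$, where

$$\Gamma=\min_{\tau>0}\Big(1+\frac d\tau\Big)\prod_{k=1}^N\Big(1+\frac{2\tau}{m_k}\Big).$$

In the original model with $R=d\le m_1$, this lowers the coefficient by a factor of order $d$ and raises the success probability from about $0.2$ to $1-\delta$. The bound holds for perturbations of every size and needs no Lipschitz Hessian. A matching lower bound holds at global minimizers of the training loss. The resulting OOD bound has an error term independent of the number of partition cells.

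## 1 Introduction

Flat minima often transfer better to unseen domains (Cha et al., 2021). Zou et al. (2024) explained this in two steps. They bounded the target risk through algorithmic robustness, which measures how much the loss can change near a training sample. Their main theorem then bounds the robustness constant by the sharpness of the learned model.

That theorem treats one hidden layer and holds with constant probability under the usual scaling $R=d$. It also assumes a Lipschitz input Hessian on each cell of a partition, which generally fails when a ReLU switches inside the cell. No lower bound accompanies it. We determine how much robustness a given sharpness guarantees.

The difficulty is that a worst-case perturbation is chosen after the weights and can switch many neurons in every layer. The Jacobian at a training point does not see these switches. The global Lipschitz constant accounts for them, but it can be strictly too large (Example 3.7). We show that, starting from a fixed input, switching neurons gives no advantage to leading order. The proof combines Gordon's comparison inequality with a scalar inequality for a ReLU and its mirror image.

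Our contributions are the following.

- We prove a sharpness–robustness inequality with constant $\Gamma$ at every depth and radius (Theorem 3.3), and show that $\Gamma$ is optimal (Theorem 3.6).
- We deduce an OOD bound whose input-shift coefficient is optimal and which holds for all partitions simultaneously (Theorem 3.1 and Corollary 3.2).
- We show that $\Gamma$ grows only linearly with depth, and that the inequality persists when hidden layers are trained near their initialization (Section 3.3).

## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma(t)=\max(t,0)$, applied coordinatewise. The letter $C$ denotes absolute constants. Primes on a loss denote derivatives in its first argument.

### 2.1 Problem formulation

Let $m_0=d$ and $m=\min_{1\le k\le N}m_k$. Given hidden weights $A_k\in\mathbb R^{m_k\times m_{k-1}}$, define

$$\Phi_0(x)=x,\qquad \Phi_k(x)=\sqrt{2/m_k}\,\sigma(A_k\Phi_{k-1}(x)),\qquad \Phi=\Phi_N,\qquad f_w(x)=\langle w,\Phi(x)\rangle .$$

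Our results cover two models.

- **(G)** The depth $N$ is arbitrary and all hidden weights are independent standard Gaussians.
- **(S)** $N=1$ and the rows of $A_1$ are independent and uniform on the sphere of radius $\sqrt d$. This is the model of Zou et al., up to a rescaling of the features.

The training set $S=\{z_j=(x_j,y_j)\}_{j\le n}$ has $\|x_j\|^2=R$, and its inputs are independent of the hidden weights. The loss $\ell(t,y)\ge0$ is convex and twice differentiable in $t$. We write $\ell_w(x,y)=\ell(f_w(x),y)$.

The source and target distributions are $\mathcal D_S$ and $\mathcal D_T$. Their risks $\mathcal L_S,\mathcal L_T$ and the empirical risks $\widehat{\mathcal L}_S,\widehat{\mathcal L}_T$ are computed with $\min(\ell,M)$. This clipping has no effect when the loss is bounded by $M$, as Zou et al. assume.

### 2.2 Algorithmic robustness and sharpness

**Definition 2.1** (Xu and Mannor, 2012). For a partition $C_1,\dots,C_K$ of the sample space, the robustness constant is

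$$\epsilon(S)=\sup\{|\ell_w(z)-\ell_w(z')|:\ i\le K,\ z\in S\cap C_i,\ z'\in C_i\}.$$

**Definition 2.2** (Petzka et al., 2021). The sharpness $\kappa$ is $\|w\|^2$ times the trace of the Hessian in $w$ of the average unclipped training loss. With $\beta_j=\ell''(f_w(x_j),y_j)$,

$$\kappa=\|w\|^2\,\frac1n\sum_{j=1}^n\beta_j\|\Phi(x_j)\|^2 .$$

Rescaling the features and inversely rescaling $w$ leaves $\kappa$ unchanged. We put $\bar\beta=\frac1n\sum_j\beta_j$.

We recall the two bounds of Zou et al. for comparison only. Let $\hat{\mathcal D}_T$ be a target sample of size $n$. Let $d_K$ be the $\ell_1$ distance between the cell frequencies of $S$ and $\hat{\mathcal D}_T$. Their Theorem 3.1 states that, with probability $1-\delta$,

$$\mathcal L_T\le\widehat{\mathcal L}_S+Md_K+2\epsilon(S)+3M\sqrt{\frac{2K\log2+2\log(2/\delta)}n}.\tag{1}$$

Their Theorem 3.4 concerns model (S). It assumes an $L$-Lipschitz input Hessian on each cell, and a cell minimizer within distance $\rho/L$ of the cell's worst training point. It states

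$$\epsilon(S)\le\frac{\rho^2}{2L^2}\Big(\big[n'+O(d/m)\big]\kappa+\frac{4\rho}3\Big),\tag{2}$$

where $n'\le n$ compares the curvature at one training point with the average. For $R=d$, the stated probability of (2) tends to $1-\sqrt{2/\pi}\approx0.2$.

## 3 Main Results

Throughout, $\Gamma$ is the constant in the abstract. Fix $\delta\in(0,1)$ and a large absolute constant $C_0$, and set

$$\eta=\begin{cases}C_0\,N\,m^{-1/4}\sqrt{\log(eNn/\delta)}&\text{in model (G)},\\[2pt] C_0\,m^{-1/8}\sqrt{\log(emn/\delta)}&\text{in model (S)}.\end{cases}$$

The upper bounds assume $\eta\le1$. This imposes no relation between the widths and $d$.

When $\ell''\le\beta$ and $\bar\beta>0$, let $\nu=\beta/\bar\beta$ and define the cost

$$c_w(z,z')=\sqrt{\frac{e^\eta\,\Gamma\,\nu\kappa}{2R}}\;\|x-x'\|+\sup_t\Big|\sqrt{\ell(t,y)}-\sqrt{\ell(t,y')}\Big|.$$

For the squared loss $\frac12(t-y)^2$, we have $\nu=1$ and the last term is $|y-y'|/\sqrt2$.

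### 3.1 Robust OOD Generalization Bound

A *partial coupling* of $P$ and $Q$ is a nonnegative measure $\pi$ on pairs whose marginals are at most $P$ and $Q$. Its mass is denoted by $|\pi|$.

**Theorem 3.1.** *Assume $\ell''\le\beta$. Let $S$ be an i.i.d. sample from $\mathcal D_S$, independent of the hidden weights, and put*

$$\Xi=C\sqrt{\frac{M\nu\kappa+M^2\log(2/\delta)}n}.$$

*Each of the following holds with probability at least $1-3\delta$, simultaneously for all $w$ with $\bar\beta>0$.*

*(a) Let $\hat{\mathcal D}_T$ be an independent i.i.d. target sample of size $n$, with inputs of squared norm $R$. For every partial coupling $\pi$ of the two empirical measures,*

$$\mathcal L_T\le\Big(\sqrt{\widehat{\mathcal L}_S}+\|c_w\|_{L^2(\pi)}\Big)^2+M(1-|\pi|)+\Xi .$$

*(b) For every target distribution, even one chosen after training, and every partial coupling $\pi$ of $\mathcal D_S$ and $\mathcal D_T$,*

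$$\mathcal L_T\le\Big(\sqrt{\widehat{\mathcal L}_S+\Xi}+\|c_w\|_{L^2(\pi)}\Big)^2+M\Big(1-|\pi|+\frac1n\Big).$$

**Corollary 3.2.** *Under the assumptions of part (a), with probability at least $1-3\delta$, all such $w$ and all partitions satisfy*

$$\mathcal L_T\le\widehat{\mathcal L}_S+\tfrac M2d_K+\epsilon(S)+\Xi .$$

*Remark.* Compared with (1), both middle terms are halved and $K$ is replaced by a multiple of $\nu\kappa/M$. Cells of diameter $r\le\sqrt R$ require $K\ge(\sqrt R/r)^{d-1}$ to cover the sphere. The robustness bound (5) below is smaller than $M$ only if $\nu\kappa/M\le2R/r^2$. In that range, for $d\ge2$, the quantity replacing $K$ is $O(K^{2/(d-1)})$.

The proofs are in Appendix B.

### 3.2 Sharpness and Robustness

**Theorem 3.3** (Main theorem). *With probability at least $1-\delta$ over the hidden weights, the following holds for all labels, losses and output weights $w$. For every $j\le n$ and every $x'\in\mathbb R^d$,*

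$$\bar\beta\,\big(f_w(x')-f_w(x_j)\big)^2\le e^\eta\,\frac{\Gamma}{R}\,\kappa\,\|x'-x_j\|^2.\tag{3}$$

*If $\ell''\le\beta$ and $\bar\beta>0$, then every sample $z'$ satisfies*

$$\Big|\sqrt{\ell_w(z')}-\sqrt{\ell_w(z_j)}\Big|\le c_w(z_j,z').\tag{4}$$

*In particular, if every cell meeting $S$ has a constant label and diameter at most $r$, then*

$$\epsilon(S)\le2\theta\max_j\sqrt{\ell_w(z_j)}+\theta^2,\qquad \theta^2=\frac{r^2}{2}\cdot\frac{e^\eta\Gamma}{R}\,\nu\kappa .\tag{5}$$

*Remark.* Unlike (2), inequality (5) has a term linear in $r$. Theorem 3.6 shows that this term is necessary. The proof of (2) avoids it by taking the cell minimizer to be stationary, and it bounds the gap between a training loss and that minimum. Under those conditions we obtain a direct comparison for every convex loss.

**Corollary 3.4.** *On the event of Theorem 3.3, consider a convex cell with constant label on which $\ell_w$ has an $L$-Lipschitz input Hessian. Suppose it contains $z_j\in S$ and a stationary point $z^*$ with $\|z_j-z^*\|\le\rho/L$. Let $n'=\beta_j/\bar\beta\le n$, with $0/0=1$. Then*

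$$\ell_w(z_j)-\ell_w(z^*)\le\frac{\rho^2}{2L^2}\Big(\frac{e^\eta\Gamma}{R}\,n'\kappa+\frac{2\rho}3\Big).$$

The ratio $n'$ in (2) differs from this one only in weighting each sample by its number of active neurons, which concentrates around $m/2$.

In these models $\kappa$ is close to $\bar\beta R\|w\|^2$. The substance of Theorem 3.3 is therefore the following property of the feature map.

**Proposition 3.5.** *Call $x\ne0$ regular if*

$$e^{-\eta/2}\le\frac{\|\Phi(x)\|^2}{\|x\|^2}\le e^{\eta/2}\qquad\text{and}\qquad\sup_{x'\ne x}\frac{\|\Phi(x')-\Phi(x)\|^2}{\|x'-x\|^2}\le e^{\eta/2}\,\Gamma .$$

*Every fixed $x\ne0$ is regular with probability at least $1-\delta/n$.*

We next show optimality. The *proportional regime* means that $N$ is fixed, $d\to\infty$, and $2d/m_k\to c_k\in(0,\infty)$ for $1\le k\le N$.

**Theorem 3.6.** *Consider the squared loss in the proportional regime. Take any inputs $x_1,\dots,x_n$ of squared norm $R$ and any $r_d=o(\sqrt R)$. There is a sequence $\varepsilon_d\to0$ such that, with probability tending to one, for every $\kappa_0>0$ and $\ell_0\ge0$ some $\hat w$ with $f_{\hat w}(x_1)=0$ has the following properties.*

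1. *On the $2n$ samples $(x_j,\,f_{\hat w}(x_j)\pm\sqrt{2\ell_0})$, it is a global minimizer of the unclipped training loss. Its sharpness is $\kappa_0$ and every training loss is $\ell_0$.*
2. *For every $0<r\le r_d$, each sample with input $x_1$ can be moved to an input on the sphere at distance $r$, with its label unchanged, so that the new sample $z'$ satisfies*

$$\sqrt{\ell_{\hat w}(z')}\ge\sqrt{\ell_0}+(1-\varepsilon_d)\,r\sqrt{\frac{\Gamma\kappa_0}{2R}}.$$

*Remark.* Thus (3), (4) and both terms of (5) are asymptotically attained. Now let $\mathcal D_S$ be uniform on the two samples $(x_1,\pm\sqrt{2\ell_0})$, and let $\mathcal D_T$ be uniform on their displaced copies. For large $M$ and growing sample size, this shows that $\Gamma$ cannot be lowered in Theorem 3.1(b) either.

The proofs are in Appendix C.

### 3.3 Case Study

**Example 3.7** (One hidden layer). Here $\Gamma=(1+\sqrt{2d/m})^2$. For $R=d\le m$, Corollary 3.4 replaces the coefficient $n'+O(d/m)$ in (2) by at most $6e^\eta n'/d$.

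For $m\le d$, all neurons are active on some open cone. The squared global Lipschitz constant of $\Phi$ is then $2\|A_1\|^2/m$. In the proportional regime this is asymptotic to $(\sqrt2+\sqrt{2d/m})^2>\Gamma$. So the optimal constant cannot be reached through the global Lipschitz constant.

**Example 3.8** (Deep networks). Put $c=\sum_{k=1}^N2d/m_k$. Then

$$(1+\sqrt c)^2\le\Gamma\le e(1+c).$$

When all widths equal $2d$, we have $\Gamma=(N+1)^{N+1}/N^N$, which is linear in depth. Multiplying the squared operator norms of the normalized layers gives a constant that is asymptotically at least $2^N$.

The hidden weights may also depend on the data, provided they stay near initialization.

**Proposition 3.9** (Trained hidden layers). *In the proportional regime, let $n\le d^{O(1)}$ and $\varepsilon_d\to0$. With probability tending to one, the conclusions of Theorem 3.3 hold with some $\eta=o(1)$, simultaneously for all hidden weights $A_k+E_k$ with $\|E_k\|\le\varepsilon_d\sqrt d$.*

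The proofs are in Appendix D.

## 4 Related Work

The closest work is Zou et al. (2024), whose setting we adopt. Kawaguchi et al. (2022) and Than et al. (2024) tighten robustness-based generalization bounds within one distribution. Transport bounds for domain adaptation appear in Courty et al. (2017) and Shen et al. (2018). Our passage from Proposition 3.5 to Theorem 3.1 uses that idea and a standard Rademacher argument.

Petzka et al. (2021) relate sharpness to robustness in feature space, and Walter et al. (2026) use it for adversarial certificates. Opazo (2026) shows that such certificates need a first-order term even at an empirical minimizer, and supplies one. These certificates reach the input space through an assumed Lipschitz constant of the feature map.

For random features, Reverdi et al. (2026) compute that constant for one infinitely wide layer, and Xia and Zhou (2025) study the bi-Lipschitz constants of one wide Gaussian layer. Dirksen et al. (2025) determine, up to absolute factors, the global Lipschitz constant of wide deep networks whose output layer is also random. Our output layer is arbitrary, and our widths may be below $d$.

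Pennington et al. (2017) compute Jacobian spectra by free probability, and our lower bound uses the same calculation. Hassani and Javanmard (2022) linearize one random ReLU layer under small adversarial perturbations. Our use of Gordon's inequality in Lemma C.3 is modeled on the projection-pursuit bounds of Montanari and Zhou (2022). To our knowledge, Lemma C.1 and the resulting sharp bound at all radii and depths are new.

## 5 Conclusion

In random ReLU networks, sharpness controls robustness with the optimal coefficient $\Gamma/R$ at every depth. Optimality is in the worst case over data, for the squared loss and radii $o(\sqrt R)$. We do not claim that $\eta$ or $\Xi$ is optimal. For a confident logistic classifier the ratio $\nu$ can be large, which weakens (4), (5) and Theorem 3.1. Hidden layers that move far from initialization are not covered.

## References

- R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 2008.
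- J. Cha et al. SWAD: Domain generalization by seeking flat minima. NeurIPS, 2021.
- N. Courty, R. Flamary, A. Habrard, A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. NeurIPS, 2017.
- S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.
- P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. 2009.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.
- H. Hassani, A. Javanmard. The curse of overparametrization in adversarial training. arXiv:2201.05149, 2022.
- K. Kawaguchi, Z. Deng, K. Luh, J. Huang. Robustness implies generalization via data-dependent generalization bounds. ICML, 2022.
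- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. 2018.
- A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions. arXiv:2206.06526, 2022.
- R. Müller. On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels. *IEEE Trans. Inf. Theory*, 2002.
- V. Opazo. When a flatness proxy is not a function. arXiv:2609.38540, 2026.
- J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS, 2017.
- H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, M. Boley. Relative flatness and generalization. NeurIPS, 2021.
- J. Reverdi, S. Zhang, F. Gamboa, S. Gratton. Lipschitz bounds for integral kernels. arXiv:2604.02887, 2026.
- J. Shen, Y. Qu, W. Zhang, Y. Yu. Wasserstein distance guided representation learning for domain adaptation. AAAI, 2018.
- G. Stengle, J. Yukich. Some new Vapnik–Chervonenkis classes. *Ann. Statist.*, 1989.
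- K. Than, D. Phan, G. Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. 1996.
- N. Walter et al. When flatness does (not) guarantee adversarial robustness. 2026.
- Y. Xia, H. Zhou. The optimal condition number for ReLU function. arXiv:2504.12194, 2025.
- H. Xu, S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
- Y. Zou, K. Kawaguchi, Y. Liu, J. Liu, M.-L. Lee, W. Hsu. Towards robust out-of-distribution generalization bounds via sharpness. ICLR, 2024. arXiv:2403.06392.

## A Tools

Besides standard concentration inequalities and the VC inequality, we use four known results.

**(F1) Gaussian comparison** (Gordon, 1985, 1988). Let $G\in\mathbb R^{m\times q}$, $g\in\mathbb R^m$, $h\in\mathbb R^q$ and $\gamma\in\mathbb R$ be independent and standard Gaussian. Let $i$ range over a compact set and $u$ over the unit sphere of $\mathbb R^m$. For continuous $v_i\in\mathbb R^q$ and $\psi(i,u)\in\mathbb R$,

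$$\mathbb P\Big(\min_i\max_u\big[u^\top Gv_i+\gamma\|v_i\|+\psi(i,u)\big]\le0\Big)\le\mathbb P\Big(\min_i\max_u\big[\|v_i\|u^\top g+h^\top v_i+\psi(i,u)\big]\le0\Big).$$

**(F2) Uniform deviations.** Let $\omega_1,\dots,\omega_m$ be independent standard Gaussian vectors in $\mathbb R^3$. Let $\mathcal F$ be a pointwise separable class of VC-subgraph dimension at most $V$, with $|F(\omega)|\le B\|\omega\|^2$ for all $F\in\mathcal F$. For $1\le t\le\sqrt m$, with probability at least $1-4e^{-t}$,

$$\sup_{F\in\mathcal F}\Big|\frac1m\sum_iF(\omega_i)-\mathbb EF\Big|\le C_VB\sqrt{t/m}.$$

Indeed, the expected supremum is at most $C_VB/\sqrt m$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Adamczak (2008, Theorem 4) bounds the excess over twice this expectation by $CB(\sqrt{t/m}+t\log(em)/m)$.

**(F3) Gaussian products** (Müller, 2002). Let $X_k\in\mathbb R^{n_k\times n_{k-1}}$ be independent with i.i.d. $\mathcal N(0,1/n_k)$ entries, where $n_0\to\infty$ and $n_0/n_k\to c_k\in(0,\infty)$. Put $X=X_N\cdots X_1$. The spectral distribution of $X^\top X$ converges in probability to the free multiplicative convolution of Marchenko–Pastur laws with $S$-transform $\prod_k(1+c_ks)^{-1}$.

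Equivalently, the limiting moments $\mu_p$ have generating series $\psi(u)=\sum_{p\ge1}\mu_pu^p$ satisfying $\psi=uP(\psi)$, where $P(s)=(1+s)\prod_k(1+c_ks)$. Its radius of convergence is $\max_{s>0}s/P(s)$ (Flajolet and Sedgewick, 2009, Proposition IV.5). The right edge of the limiting law is the reciprocal of this radius, so

$$\|X\|^2\ge\min_{s>0}P(s)/s-o_P(1).$$

**(F4) Linear predictors** (Mohri et al., 2018, Chapters 3 and 5). Fix $\Phi$ and a loss with values in $[0,M]$ that is $\Lambda$-Lipschitz in the prediction. With probability at least $1-\delta$ over an i.i.d. sample, all $\|w\|\le B$ satisfy

$$\mathcal L\le\widehat{\mathcal L}+\frac{2\Lambda B}n\Big(\sum_j\|\Phi(x_j)\|^2\Big)^{1/2}+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

## B Proof of the Domain Shift Bounds

This section uses Proposition 3.5, which is proved independently in Appendix C.

**Lemma B.1.** *Suppose all training inputs are regular. Then $\bar\beta R\|w\|^2\le e^{\eta/2}\kappa$. Moreover, (3) and (4) hold with $z_j$ replaced by any sample whose input is regular.*

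*Proof.* The first claim follows from Definition 2.2 and $\beta_j\ge0$. For regular $x$, Cauchy–Schwarz gives

$$(f_w(x')-f_w(x))^2\le\|w\|^2e^{\eta/2}\Gamma\|x'-x\|^2,$$

and (3) follows.

If $\ell''\le\beta$, then $0\le\ell(t-\ell'(t,y)/\beta,y)\le\ell(t,y)-\ell'(t,y)^2/(2\beta)$. Hence $|\ell'|\le\sqrt{2\beta\ell}$, and $\sqrt\ell$ is $\sqrt{\beta/2}$-Lipschitz in $t$. Changing first the input and then the label gives (4). ∎

**Proof of Theorem 3.1.** Write $\tilde\ell_w=\min(\ell_w,M)$. Clipping preserves (4). Let $\pi$ be a partial coupling of $P$ and $Q$ whose first input is almost everywhere regular. When the training inputs are regular, Minkowski's inequality gives

$$\mathbb E_Q\tilde\ell_w\le\int\tilde\ell_w(z')\,d\pi+M(1-|\pi|)\le\Big(\sqrt{\mathbb E_P\tilde\ell_w}+\|c_w\|_{L^2(\pi)}\Big)^2+M(1-|\pi|).\tag{6}$$

The clipped loss is $\sqrt{2\beta M}$-Lipschitz. Condition on the hidden weights. For each integer $q\ge1$, apply (F4) with $B^2=qM/(\beta R)$ and failure probability $2^{-q}\delta$. If the sample's inputs are regular, then $\|\Phi\|^2\le2R$ on them, and we get

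$$\mathcal L\le\widehat{\mathcal L}+CM\sqrt{(q+\log(2/\delta))/n}.$$

By Lemma B.1, each $w$ lies in one of these balls with $q\le1+2\nu\kappa/M$. Thus, outside an event of probability $\delta$, regularity of the sample and of $S$ implies

$$\mathcal L\le\widehat{\mathcal L}+\Xi\quad\text{for all }w.\tag{7}$$

For (a), both samples have regular inputs with probability at least $1-2\delta$. Apply (7) to the target sample and (6) to the empirical measures.

For (b), the expected $\mathcal D_S$-mass of irregular inputs is at most $\delta/n$. By Markov's inequality, this mass is at most $1/n$ with probability at least $1-\delta$. Delete from $\pi$ the pairs with irregular first input, which loses mass at most $1/n$. Then apply (6) to $\mathcal D_S,\mathcal D_T$ and (7) to $S$. None of the three events used depends on $\mathcal D_T$. ∎

**Proof of Corollary 3.2.** Within each cell, match as many source and target samples as possible. The unmatched fraction of the target sample is $d_K/2$, and matched losses differ by at most $\epsilon(S)$. Hence $\widehat{\mathcal L}_T\le\widehat{\mathcal L}_S+\epsilon(S)+Md_K/2$. Apply (7) to the target sample. ∎

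## C Sharpness and Robustness

In the four lemmas below, $m$ is the width of a single layer, and $z,y$ denote preactivations and their increments.

### C.1 A scalar inequality

For $\mu>0$ and real $z,y,c$, define

$$\Psi(z,y,c)=\sup_{s\in\mathbb R}\big\{\Delta^2+2c\Delta-(1+\mu)s^2\big\},\qquad\Delta=\sigma(z+y+s)-\sigma(z).$$

The variable $s$ is an adversarial displacement of one neuron. The next lemma says that a ReLU and its mirror image, attacked separately, yield no more than one linear neuron.

**Lemma C.1.** *For all $z,y,c$,*

$$\Psi(z,y,c)+\Psi(-z,-y,-c)\le y^2+2cy+\frac{(y+c)^2}\mu,\tag{8}$$

$$|\Psi(z,y,c)|\le y^2+4|cy|+\frac{(y+c)^2}\mu.\tag{9}$$

*Proof.* Both sides of (8) are invariant under negating $(z,y,c)$, so assume $z\ge0$. Put $u_0=z+y$. The left side is the supremum over $u_1,u_2\in\mathbb R$ of

$$(p-z)^2+q^2+2c(p+q-z)-(1+\mu)\big[(u_1-u_0)^2+(u_2-u_0)^2\big],\tag{10}$$

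where $p=\max(u_1,0)$ and $q=\min(u_2,0)$. Let $u=p+q$. Since $zq\le0$,

$$(p-z)^2+q^2\le(u-z)^2+2p|q|.$$

We also have

$$(u_1-u_0)^2+(u_2-u_0)^2\ge(u-u_0)^2+2p|q|.$$

Indeed, if $p>0>q$, the two sides differ by $u_0^2$. Otherwise $pq=0$ and $u$ lies between $u_1$ and $u_2$, so convexity gives the claim.

With $s=u-u_0$, expression (10) is therefore at most

$$(y+s)^2+2c(y+s)-(1+\mu)s^2-2\mu p|q|\le y^2+2cy+2(y+c)s-\mu s^2.$$

Maximizing over $s$ gives (8). Taking $s=0$ in the definition shows $\Psi\ge-2|cy|$. Applying this to each term of (8) gives (9). ∎

### C.2 Propagation through one layer

Fix $\tau>0$ and $1\le t\le\sqrt m$, and put $\zeta=\sqrt{t/m}+\sqrt{t/\tau}$. Define

$$V_h(v)=\|v\|^2+\frac{\langle h,v\rangle^2}\tau,\qquad \mathsf D(z,y)=\sqrt{2/m}\,\big(\sigma(z+y)-\sigma(z)\big).$$

For Gaussian $h$, the supremum of $V_h$ over a set records both its radius and its Gaussian width. We will use the following consequence of the triangle inequality in $\mathbb R^2$: for $a,b,\lambda\ge0$,

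$$a^2+(b+\lambda a)^2/\tau\le(1+\lambda/\sqrt\tau)^2\,(a^2+b^2/\tau).\tag{11}$$

**Lemma C.2.** *Let $\xi,g,h\in\mathbb R^m$ be independent and standard Gaussian. With probability at least $1-4e^{-t}$, for all $\lambda\ge0$, $\alpha,\alpha'\in\mathbb R$ and $s\in\mathbb R^m$,*

$$V_h\big(\mathsf D(\lambda\xi,\ \alpha\xi+\alpha'g+s)\big)\le e^{C\zeta}\Big(1+\frac{2\tau}m\Big)\Big(\alpha^2+\alpha'^2+\frac{\|s\|^2}\tau\Big).$$

*Proof.* Take $\mu=m/(2\tau)$ and $\omega_i=(\xi_i,g_i,h_i)$. For $\vartheta=(\lambda,\alpha,\alpha',b)$, put $a^2=\alpha^2+\alpha'^2$ and

$$F_\vartheta(\omega_i)=\Psi(\lambda\xi_i,\ \alpha\xi_i+\alpha'g_i,\ bh_i),\qquad U_\vartheta=(1+1/\mu)a^2+b^2/\mu .$$

Since $\omega_i$ and $-\omega_i$ have the same law, (8) gives $\mathbb EF_\vartheta\le U_\vartheta/2$. By (9) and $4|ab|\le2\sqrt\mu\,(a^2+b^2/\mu)$,

$$|F_\vartheta(\omega)|\le(1+2\sqrt\mu)\,U_\vartheta\|\omega\|^2.$$

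The condition $u<F_\vartheta(\omega)$ is a fixed first-order formula over the reals in $(u,\omega,\vartheta,\mu)$. By Tarski–Seidenberg it defines a semialgebraic set. The class therefore has VC-subgraph dimension bounded by an absolute constant (Stengle and Yukich, 1989). It is continuous in $\vartheta$, because the maximizers defining $\Psi$ are locally bounded, so it is pointwise separable.

Apply (F2) on $\{U_\vartheta=1\}$ and extend by homogeneity of degree two. With the stated probability and $\zeta'=C\zeta$,

$$\frac2m\sum_iF_\vartheta(\omega_i)\le(1+\zeta')U_\vartheta\quad\text{for all }\vartheta.\tag{12}$$

Let $v=\mathsf D(\lambda\xi,\alpha\xi+\alpha'g+s)$. The definition of $\Psi$ and (12) give, for every $b$,

$$\|v\|^2+2b\sqrt{2/m}\,\langle h,v\rangle-(1+\zeta')\frac{b^2}\mu\le(1+\zeta')\Big(1+\frac1\mu\Big)a^2+\frac{2(1+\mu)}m\|s\|^2 .$$

The maximum of the left side over $b$ is $\|v\|^2+\langle h,v\rangle^2/(\tau(1+\zeta'))$, which is at least $V_h(v)/(1+\zeta')$. Finally, $1+1/\mu=1+2\tau/m$ and $2(1+\mu)/m=(1+2\tau/m)/\tau$. ∎

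**Lemma C.3.** *Let $G,g,h$ be as in (F1). For a countable family of vectors $v_j\in\mathbb R^q$ and open sets $B_j\subset\mathbb R^m$,*

$$\mathbb P(\exists j:\ Gv_j\in B_j)\le e^{-t}+\mathbb P\Big(\exists j,s:\ \|v_j\|g+s\in B_j,\ \ \|s\|\le|\langle h,v_j\rangle|+\sqrt{2t}\,\|v_j\|\Big).$$

*Proof.* By increasing exhaustion, it suffices to treat finitely many compact sets $B_j$. Apply (F1) with indices $(j,y)$, $y\in B_j$, and $\psi=-u^\top y-\sqrt{2t}\|v_j\|$. The two min–max values are

$$\min_{j,y}\big[\|Gv_j-y\|+(\gamma-\sqrt{2t})\|v_j\|\big],\qquad\min_{j,y}\big[\big\|\|v_j\|g-y\big\|+\langle h,v_j\rangle-\sqrt{2t}\|v_j\|\big].$$

The first is nonpositive if some $Gv_j\in B_j$ and $\gamma\le\sqrt{2t}$. The latter condition fails with probability at most $e^{-t}$. If the second is nonpositive, take $s=y-\|v_j\|g$ at a minimizer. ∎

**Lemma C.4.** *Let $A\in\mathbb R^{m\times q}$, $h\in\mathbb R^q$ and $h'\in\mathbb R^m$ be independent and standard Gaussian. Fix $p\in\mathbb R^q$ and countably many pairs $(v_j,r_j)\in\mathbb R^q\times(0,\infty)$. Put $v_j'=\mathsf D(Ap/r_j,Av_j)$ and $\Lambda=e^{C\zeta}(1+2\tau/m)$. For every $a>0$,*

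$$\mathbb P\Big(\sup_jV_{h'}(v_j')>\Lambda a\Big)\le\mathbb P\Big(\sup_jV_h(v_j)>a\Big)+7e^{-t}.$$

*Proof.* Choose a unit vector $\hat p$ with $p=\|p\|\hat p$, and decompose $v_j=\alpha_j\hat p+v_j^\perp$ orthogonally. Represent $A=\xi\hat p^\top+G(I-\hat p\hat p^\top)$ with independent standard Gaussian $\xi$ and $G$. With $\lambda_j=\|p\|/r_j$,

$$v_j'=\mathsf D(\lambda_j\xi,\ \alpha_j\xi+Gv_j^\perp).$$

Conditionally on $(\xi,h')$, apply Lemma C.3 to the vectors $v_j^\perp$ and the open sets

$$B_j=\{y:\ V_{h'}(\mathsf D(\lambda_j\xi,\alpha_j\xi+y))>\Lambda a\}.$$

Outside an event of probability $6e^{-t}$, Lemma C.2 holds for $(\xi,g,h')$ and $|\langle h,\hat p\rangle|\le\sqrt{2t}$. The event on the right of Lemma C.3 then supplies $j$ and $s$ such that $\|s\|\le|\langle h,v_j\rangle|+2\sqrt{2t}\|v_j\|$ and

$$\Lambda a<e^{C_1\zeta}\Big(1+\frac{2\tau}m\Big)\Big(\|v_j\|^2+\frac{\|s\|^2}\tau\Big)\le e^{C_1\zeta}\Big(1+\frac{2\tau}m\Big)\big(1+2\sqrt{2t/\tau}\big)^2V_h(v_j).$$

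Here $C_1$ is the constant of Lemma C.2, and the last step is (11). Taking $C=C_1+6$ in $\Lambda$ forces $V_h(v_j)>a$. ∎

### C.3 Proof of Proposition 3.5

From now on $m$ is again the minimum width. Let $t=\log(12Nn/\delta)$. For large $C_0$, the assumption $\eta\le1$ ensures $t\le\sqrt m$ and that the relative errors below are small.

**Model (G).** Let $\tau_*$ attain the minimum defining $\Gamma$, and take $\tau=\max(\tau_*,\sqrt m)$. Then $\zeta\le2\sqrt t\,m^{-1/4}$ in every layer, and

$$\Big(1+\frac d\tau\Big)\prod_k\Big(1+\frac{2\tau}{m_k}\Big)\le\Gamma\Big(1+\frac2{\sqrt m}\Big)^N.$$

Let $(x_j')$ be a dense sequence in $\mathbb R^d\setminus\{x\}$, and put $r_j=\|x_j'-x\|$. With independent standard Gaussian $h_k\in\mathbb R^{m_k}$, define

$$v_{k,j}=\frac{\Phi_k(x_j')-\Phi_k(x)}{r_j},\qquad Z_k=\sup_jV_{h_k}(v_{k,j}).$$

With probability at least $1-e^{-t}$ we have $\|h_0\|\le\sqrt d+\sqrt{2t}$. By (11), this gives $Z_0\le(1+\sqrt{2t/\tau})^2(1+d/\tau)$.

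Homogeneity of $\sigma$ gives $v_{k,j}=\mathsf D(A_k\Phi_{k-1}(x)/r_j,\ A_kv_{k-1,j})$. Apply Lemma C.4 conditionally on $A_1,\dots,A_{k-1}$ and take expectations. For every $a>0$,

$$\mathbb P\Big(Z_k>e^{C\sqrt t\,m^{-1/4}}(1+2\tau/m_k)\,a\Big)\le\mathbb P(Z_{k-1}>a)+7e^{-t}.$$

Iterating, with probability at least $1-8Ne^{-t}$,

$$\sup_j\|v_{N,j}\|^2\le Z_N\le\Gamma\exp\big(CN\sqrt t\,m^{-1/4}\big).$$

Continuity extends this to all $x'\ne x$.

Given $\Phi_{k-1}(x)\ne0$, the ratio $\|\Phi_k(x)\|^2/\|\Phi_{k-1}(x)\|^2$ has the law of $\frac2{m_k}\sum_i\sigma(\xi_i)^2$ for standard Gaussian $\xi$. By Bernstein's inequality, it is within $C\sqrt{t/m}$ of $1$ with probability at least $1-2e^{-t}$. Multiplying these ratios proves the norm estimate.

**Model (S), $d\ge m^{1/4}$.** Write the rows as $a_i=s_ig_i$, with $g_i$ standard Gaussian and $s_i=\sqrt d/\|g_i\|$. With probability at least $1-2e^{-t}$,

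$$\max_i|s_i-1|\le C\sqrt{(t+\log m)/d}\le C\sqrt{t+\log m}\;m^{-1/8}.\tag{13}$$

The feature map is $\operatorname{diag}(s_i)$ times the Gaussian feature map, so both estimates transfer.

**Model (S), $d<m^{1/4}$.** The sets $\{a:\langle a,u\rangle>0,\ \langle a,v\rangle^2>s\}$ form a class of VC dimension $O(d)$. With probability at least $1-e^{-t}$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(d+t)/m}$. For $u\ne0$ and unit $v$, symmetry gives $\mathbb E[\mathbf 1\{\langle a,u\rangle>0\}\langle a,v\rangle^2]=1/2$. Integrating over $s\in[0,d]$ yields

$$\sup_{u\ne0,\ \|v\|=1}\Big|\frac2m\sum_i\mathbf 1\{\langle a_i,u\rangle>0\}\langle a_i,v\rangle^2-1\Big|\le Cd\sqrt{\frac{d+t}m}\le C\sqrt t\,m^{-1/8}.$$

Taking $u=v=x/\|x\|$ gives the norm estimate. Integrating the derivative of $\Phi$ along the segment from $x$ to $x'$ gives the other estimate, since $\Gamma\ge1$. ∎

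### C.4 Proofs of Theorem 3.3 and Corollary 3.4

By Proposition 3.5, all training inputs are regular with probability at least $1-\delta$. This event does not involve the labels, the loss or $w$. Lemma B.1 gives (3) and (4). Since $|\sqrt a-\sqrt b|\le\theta$ implies $|a-b|\le2\theta\sqrt b+\theta^2$, we obtain (5).

For the corollary, let $r=\|z_j-z^*\|$ and $\varphi(s)=\ell_w(z^*+s(z_j-z^*))$. Then $\varphi'(0)=0$ and $\varphi''$ is $Lr^3$-Lipschitz. Hence

$$\varphi(1)-\varphi(0)=\int_0^1(1-s)\varphi''(s)\,ds\le\tfrac12\varphi''(1)+\tfrac13Lr^3.$$

Along this segment, $f_w$ is affine in $s$ just to the left of $1$, say with slope $b$. Thus $\varphi''(1)=\beta_jb^2\le n'e^\eta\Gamma\kappa r^2/R$ by (3). Substitute $r\le\rho/L$. ∎

### C.5 Proof of Theorem 3.6

By homogeneity take $R=1$, and write $x=x_1$. We first treat model (G).

**Step 1: a representation of the weights.** Take independent standard Gaussian $\xi_k\in\mathbb R^{m_k}$ and $G_k\in\mathbb R^{m_k\times m_{k-1}}$. Put $p_0=x$ and $p_k=\sigma(\xi_k)/\|\sigma(\xi_k)\|$, using a fixed unit vector if the denominator vanishes. Define

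$$A_k=G_k+(\xi_k-G_kp_{k-1})p_{k-1}^\top.$$

Conditionally on the earlier layers, $A_k$ is standard Gaussian, so this realizes model (G). Since $A_kp_{k-1}=\xi_k$, we have $\Phi_k(x)=b_kp_k$ with $b_k=1+o_P(1)$.

**Step 2: the direction.** Let $D_k=\operatorname{diag}(\mathbf 1\{\xi_{k,i}>0\})$. Let $J_0$ be the inclusion of $x^\perp$ in $\mathbb R^d$, and set $J_k=\sqrt{2/m_k}\,D_kG_kJ_{k-1}$. Choose a top unit eigenvector $v\in x^\perp$ of $J_N^\top J_N$, as a measurable function of that matrix. Put $v_k=J_kv$ and $y_k=G_kv_{k-1}$. Gaussian operator norm bounds give $\|v_k\|=O_P(1)$ and $\|y_k\|=O_P(\sqrt d)$.

Given the $D_k$, the nonzero rows of $J_N$ form a product of independent Gaussian matrices. Their dimensions are $n_0=d-1$ and $n_k=\operatorname{tr}D_k=(\frac12+o_P(1))m_k$. By (F3),

$$\|v_N\|^2\ge\Gamma-o_P(1).\tag{14}$$

Condition on all the $\xi_k$, and let $O$ be an orthogonal matrix commuting with $D_k$. Replace $G_k$ by $OG_k$ and, if $k<N$, replace $G_{k+1}$ by $G_{k+1}O^\top$. This preserves the joint law and the vector $v$, and it sends $y_k$ to $Oy_k$. So the active and inactive blocks of $y_k$ have uniformly random directions. Consequently

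$$\sum_i|y_{k,i}|^3=O_P(d),\qquad\langle v_k,p_k\rangle=O_P(d^{-1/2}).\tag{15}$$

Together with $\langle v_0,p_0\rangle=0$, this gives $\|(A_k-G_k)v_{k-1}\|=O_P(1)$.

**Step 3: finite perturbations.** The vector $y_k$ depends on $\xi_k$ only through its signs, so it is independent of the magnitudes $|\xi_{k,i}|$. Taking a conditional expectation and using (15) gives

$$W_k:=\sum_iy_{k,i}^2\,\mathbf 1\{|\xi_{k,i}|\le2r_d|y_{k,i}|\}=O_P(r_d\,d).$$

For $|r|\le r_d$, let $x(r)=(1-r^2/2)x+r\sqrt{1-r^2/4}\,v$. This is a unit vector at distance $|r|$ from $x$. Define

$$\mathcal E_k=\sup_{0<|r|\le r_d}\frac{\|\Phi_k(x(r))-\Phi_k(x)-rv_k\|}{|r|}.$$

Then $\mathcal E_0=O(r_d)$. We have $A_k\Phi_{k-1}(x)=b_{k-1}\xi_k$, and for real $z,y$,

$$|\sigma(z+y)-\sigma(z)-y\mathbf 1\{z>0\}|\le|y|\,\mathbf 1\{|z|\le|y|\}.$$

On the event $b_{k-1}\ge1/2$, it follows that

$$\mathcal E_k\le\sqrt{2/m_k}\,\Big(\sqrt{W_k}+\|(A_k-G_k)v_{k-1}\|+\|A_k\|\,\mathcal E_{k-1}\Big).$$

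By induction, $\mathcal E_N=o_P(1)$.

**Step 4: the minimizer.** Let $u$ be the normalized projection of $v_N$ onto $\Phi(x)^\perp$. By (14), (15) and Step 3,

$$\langle u,\Phi(x)\rangle=0,\qquad\inf_{0<|r|\le r_d}\frac{\langle u,\Phi(x(r))\rangle}r\ge\sqrt\Gamma-o_P(1).\tag{16}$$

Each $\|\Phi(x_j)\|^2$ has mean $1$ and variance $\prod_k(1+5/m_k)-1=o(1)$. Hence their average $Q$ is $1+o_P(1)$.

In model (S), multiply the features by $\operatorname{diag}(s_i)$ and replace $u$ by the normalization of $\operatorname{diag}(s_i)^{-1}u$. By (13), both (16) and $Q=1+o_P(1)$ persist.

Set $\hat w=\sqrt{\kappa_0/Q}\;u$. Its sharpness is $\kappa_0$. At each input it predicts the mean of the two labels, so it is a global minimizer and every training loss is $\ell_0$. Move $(x,-\sqrt{2\ell_0})$ to input $x(r)$, and $(x,\sqrt{2\ell_0})$ to input $x(-r)$. By (16), each absolute residual increases by at least $(1-o_P(1))\,r\sqrt{\Gamma\kappa_0}$. The $o_P(1)$ term does not depend on $r$, $\kappa_0$ or $\ell_0$. Dividing by $\sqrt2$ finishes the proof. ∎

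## D Case Study

**Example 3.8.** Substitute $\tau=sd$. The product over layers lies between $1+sc$ and $e^{sc}$. Minimizing $(1+1/s)(1+sc)$ gives the lower bound, and $s=1/c$ gives the upper bound. For $m_k=2d$, the function $(1+s)^{N+1}/s$ is minimized at $s=1/N$.

**Proof of Proposition 3.9.** By (13), model (S) is a perturbation of model (G) of operator norm $o_P(\sqrt d)$. It therefore suffices to treat (G).

Fix a unit vector $x$. Take $t=d^{1/4}$ and $\tau=\tau_*\asymp d$, so that $\mu\asymp1$ in each layer. Every event below fails with probability $O(e^{-t})$. Every $o(1)$ is deterministic and uniform in $x$ and in $E=(E_k)$. Write $\Phi_k^E$ for the perturbed features.

Since $\|A_k\|=O(\sqrt d)$ and $\|\Phi_k(x)\|=1+o(1)$, induction gives $\|\Phi_k^E(x)-\Phi_k(x)\|=o(1)$. This proves the norm estimate. Put $p=\Phi_{k-1}(x)$ and $\xi=A_kp/\|p\|$. For some deterministic $\varepsilon\to0$, we then have

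$$(A_k+E_k)\Phi_{k-1}^E(x)=\|p\|\,\xi',\qquad\|\xi'-\xi\|\le\varepsilon\sqrt{m_k},\qquad\|E_k\|\le\varepsilon\sqrt{m_k}.\tag{17}$$

**Step 1: stability of Lemma C.2.** We claim that the lemma holds, with $1+o(1)$ in place of $e^{C\zeta}$, when the first argument $\lambda\xi$ is replaced by $\lambda\xi'$. The claim is uniform over all $\xi'$ in the ball in (17).

Call $i$ good if $|\xi_i'-\xi_i|\le\varepsilon^{1/4}|\xi_i|$. A bad index satisfies $|\xi_i|<\varepsilon^{1/4}$ or $|\xi_i'-\xi_i|>\varepsilon^{1/2}$. By Hoeffding's inequality and (17), there are $o(d)$ bad indices. Gaussian concentration gives $\sum_i\|\omega_i\|^4=O(d)$, so Cauchy–Schwarz gives $\sum_{\text{bad}}\|\omega_i\|^2=o(d)$. The bound (9) does not depend on $z$. Hence the bad indices change $\sum_iF_\vartheta(\omega_i)$ by $o(d)U_\vartheta$.

At a good index, $\xi_i'=\chi\xi_i$ with $|\chi-1|\le\varepsilon^{1/4}$. Homogeneity of $\sigma$ gives

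$$\big|[\sigma(\chi z+y)-\sigma(\chi z)]-[\sigma(z+y)-\sigma(z)]\big|\le2|\chi-1|\,|y|.$$

Since $|\Delta|\le|y|+|s|$, $\Psi\ge-2|cy|$ and $\mu\asymp1$, the supremum defining $\Psi$ can be restricted to $|s|=O(|y|+|c|)$. Therefore

$$|\Psi(\chi z,y,c)-\Psi(z,y,c)|=O\big(\varepsilon^{1/4}(y^2+c^2)\big).$$

The good indices thus also change the sum by $o(d)U_\vartheta$. So (12) persists with $\zeta'=o(1)$, and the rest of that proof gives the claim.

**Step 2: propagation.** Let $j$ index a countable dense set of admissible pairs $(x',E)$ with $x'\ne x$. Put

$$r_j=\|x'-x\|,\qquad v_j=\frac{\Phi_{k-1}^E(x')-\Phi_{k-1}^E(x)}{r_j}.$$

This family depends only on $A_1,\dots,A_{k-1}$. In the proof of Lemma C.4, enlarge $B_j$ to the set of all $y$ such that

$$V_{h'}\big(\mathsf D(\lambda_j\xi',\ \alpha_j\xi+y+s')\big)>\Lambda a$$

for some $\xi'$ with $\|\xi'-\xi\|\le\varepsilon\sqrt{m_k}$ and some $s'$ with $\|s'\|\le\varepsilon\sqrt{m_k}\|v_j\|$. This set is open and, given the earlier layers, depends only on $(\xi,h')$.

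On (17), the actual difference quotient at layer $k$ has this form, with $y=Gv_j^\perp$ and $s'=E_kv_j$. Apply Lemma C.3, and then Step 1 with $s+s'$ in place of $s$. By (11), the vector $s'$ costs a factor $(1+\varepsilon\sqrt{m_k/\tau})^2=1+o(1)$. The recursion of Appendix C.3 therefore holds with $\Lambda=(1+o(1))(1+2\tau/m_k)$ and additive error $O(e^{-t})$.

It follows that, with probability $1-O(e^{-t})$, the point $x$ is regular for every $\Phi^E$ with some $\eta=o(1)$. A union bound over the $n\le d^{O(1)}$ training inputs and Lemma B.1 complete the proof. ∎
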